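# Level-Set Probing for Constrained Online Learning: Keeping Pace without Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The COLDQ algorithm of Wang, Yan, and Liu sees one loss gradient and the constraint function at each time. It attains $O(T^{(1+V_x)/2})$ dynamic regret and $O(T^{V_g})$ hard constraint violation, where $T^{V_x}$ is the benchmark path length and $T^{V_g}$ is the constraint variation. We determine what remains of this guarantee when the losses stay convex but the constraints do not. Violation then becomes the price of information. For smooth losses in fixed dimension $p$, a violation allowance $B$ yields regret

$$\tilde O\Big(T\,B^{-\min\{\frac12,\frac2{p+1}\}}+T\,(P/B)^{\min\{\frac12,\frac2{p+2}\}}\Big)$$

against all feasible paths of length $P$. We prove a matching lower bound whenever $B$ is at most a constant fraction of this rate. For $V_g<1$, sublinear dynamic regret is compatible with $O(T^{V_g})$ violation if and only if $V_x<V_g$. Smoothness is unnecessary for the static rate in every dimension, and for the dynamic rate when $p\le2$.

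## 1 Introduction

In constrained Online Convex Optimization (OCO), a learner commits to a decision before seeing the current loss and constraint. Wang, Yan, and Liu (2025) showed that its hard constraint violation can be kept proportional to the total variation of the constraints. Their algorithm, COLDQ, needs neither a Slater point nor Lipschitz constraints.

A violation bound of this kind does not even need convex constraints. Any decision that satisfies the previous constraint violates the current one by at most the change between them. This applies equally to on/off decisions, forbidden operating zones, and nonlinear equalities.

The regret is more fragile, because COLDQ sees only a gradient of the loss. If the feasible set is $\{0,1\}$, two convex losses can have the same derivatives at both points and rank them oppositely. The learner can tell them apart only by playing an infeasible point.

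This leads to our question: *If the constraints are not convex, how much violation must a learner with COLDQ's feedback spend to achieve a given regret?*

**Contributions.**

- We give an algorithm, Level-Set Probing (LSP), with the regret stated in the abstract. It probes only near one level set of a forecast of the loss, which saves one dimension.
- We prove matching lower bounds. The static rate starts to depend on the dimension above $p=3$, and the path-length term above $p=2$.
- We show that the $T^{V_g}$ violation is unavoidable for every $V_g\in[0,1]$. This gives the minimax value of the larger of regret and violation (Table 1).

| Constraints | Static benchmark | Path length $T^{V_x}$ |
|---|---|---|
| Convex (COLDQ, upper bound) | $T^{1/2}$ | $T^{(1+V_x)/2}$ |
| Arbitrary, $p\le2$ (this work, tight) | $T^{2/3}$ | $T^{(2+V_x)/3}$ |
| Arbitrary, $p\ge3$ (this work, tight) | $T^{(p+1)/(p+3)}$ | $T^{(p+2+2V_x)/(p+4)}$ |

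*Table 1: The larger of regret and hard violation for smooth losses, up to logarithms. Add $T^{V_g}$ to each entry.*

## 2 Related Work

### 2.1 OCO with Convex Constraints

Hard violation under adversarial constraints was studied by Guo et al. (2022), Sinha and Vaze (2024), and Balasundaram, Mahendran, and Vaze (2026). Bounds that improve for predictable or slowly changing constraints appear in Lekeufack and Jordan (2024), Wang, Yan, and Liu (2025), and Liu et al. (2026). All of these assume convex constraints.

### 2.2 Learning with Nonconvex Constraints

Castiglioni et al. (2022) bound soft violation, given a regret minimizer for the Lagrangian. Pan, Xu, and Huang (2023) obtain $O(T^{8/9})$ Lagrangian regret when entire losses are revealed. Basu et al. (2023) study the oracle complexity of a single mixed-integer convex program. If loss values are observed, the Lipschitz bandit method of Kleinberg (2004) gives $\tilde O(T^{(p+1)/(p+2)})$ static regret on any fixed feasible set.

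**Comparisons.**

- We know of no earlier regret–violation trade-off for nonconvex constraints under gradient feedback. For every $p\ge2$, the static exponent in Table 1 is below the Lipschitz bandit exponent, although LSP never sees a loss value.
- The rate $T/\sqrt B$ is that of label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005), where a query reveals the whole loss. For static regret, a single gradient achieves this rate exactly when $p\le3$.
- Several tools are borrowed. Exploring level sets of a reference loss comes from bandit convex optimization (Lattimore 2020). The forecast step is Blackwell's (1956) minimax argument. Chaining under partial feedback appears in Cesa-Bianchi et al. (2017). The nonsmooth case uses Dudley's (1974) net of points and normals.

## 3 Online Convex Optimization with Nonconvex Constraints

At time $t$, the system chooses a loss $f_t$ and constraints $g_t=(g_t^1,\dots,g_t^N)$ on $\mathcal X\subset\mathbb R^p$. It may use the whole past, but not the learner's current randomness. The learner plays $x_t\in\mathcal X$. As in COLDQ, it then observes $\nabla f_t(x_t)$ and the function $g_t$. Write
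$$K_t=\{x\in\mathcal X:g_t(x)\preceq0\},\qquad K_0=\mathcal X.$$

### 3.1 Assumptions

All scale parameters are normalized to one.

**Assumption 1.** *$\mathcal X$ is compact and convex, with nonempty interior and diameter at most $1$.*

**Assumption 2.** *Each $f_t$ is convex and $1$-Lipschitz, and observed subgradients have norm at most $1$.*

**Assumption 3.** *$|g_t^n|\le1$ on $\mathcal X$, and each $K_t$ is closed and nonempty.*

**Assumption 4.** *Each $f_t$ has a $1$-Lipschitz gradient.*

Section 5.4 removes Assumption 4. Constants $c,C>0$ and implied constants depend only on $p$ and $N$, and may change between occurrences. The notation $\tilde O$ also hides powers of $\log T$.

### 3.2 Performance Metrics

Let $\mathcal U_P$ be the set of sequences $u_t\in K_t$ with $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. We assume it is nonempty and define

$$\mathrm{REG}_P=\mathbb E\max_{u\in\mathcal U_P}\sum_{t=1}^T[f_t(x_t)-f_t(u_t)],\qquad 
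\mathrm{VIO}=\mathbb E\sum_{t=1}^T\sum_{n=1}^N[g_t^n(x_t)]_+ .$$

The case $P=0$ is static regret. An upper bound on $\mathrm{REG}_P$ covers the per-slot minimizers whenever their path length is at most $P$. The analysis of COLDQ also bounds $\mathrm{REG}_P$, since it uses only the feasibility of its benchmark.

### 3.3 Variation Measures

We assume $\sum_{t\ge2}\sup_{x\in\mathcal X}\|g_t(x)-g_{t-1}(x)\|\le V$. For $1\le B\le T$ and $0\le P\le B$, put

$$\alpha=\min\Big\{\frac12,\frac2{p+1}\Big\},\qquad\gamma=\min\Big\{\frac12,\frac2{p+2}\Big\},\qquad 
\mathcal R=TB^{-\alpha}+T(P/B)^\gamma .$$

## 4 Level-Set Probing (LSP)

LSP has an accuracy parameter $\epsilon\in[1/T,1]$ and a probing probability $\beta\in(0,1]$. Let
$$r_i=2^{-i},\qquad I=\lceil\log_2(1/\epsilon)\rceil,\qquad J=\lceil\tfrac12\log_2(1/\epsilon)\rceil.$$
All proofs are in the Appendix.

### 4.1 Multiscale Tracking

Fix a maximal $r_i$-separated set $\mathcal Z_i\subset\mathcal X$ for each $0\le i\le I$. A *level-$i$ chain* is a tuple $\zeta=(z_0,\dots,z_i)$ with $z_j\in\mathcal Z_j$ and $\|z_j-z_{j-1}\|\le6r_j$. Its level-$j$ prefix is $\zeta^j$. A level-$I$ chain *tracks* $y$ if $\|y-z_j\|\le2r_j$ for all $j$.

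Let $\mathcal E_i$ be the set of length-$T$ sequences of level-$i$ chains that change at most $2P/r_i$ times.

**Lemma 1.** *We have $\log|\mathcal E_i|\le C(1+P/r_i)\log(2T)$. Every path $(y_t)$ in $\mathcal X$ of length at most $P$ is tracked by chains $(\zeta_t)$ with $(\zeta_t^i)_{t\le T}\in\mathcal E_i$ for all $i$.*

### 4.2 Probing a Level Set

Let $\mathcal F$ be the set of losses satisfying Assumptions 2 and 4, normalized to vanish at a fixed point. This normalization changes neither feedback nor regret. Given a *forecast* $h\in\mathcal F$ at time $t$, choose

$$a\in\arg\min_{K_{t-1}}h,\qquad\lambda=h(a),\qquad\Sigma=\{x\in\mathcal X:h(x)=\lambda\}.$$

If $\lambda=\min_{\mathcal X}h$, use $\Sigma=\{a\}$ instead. Let $\pi(z)$ be a nearest point of $\Sigma$ to $z$.

**Anchors.** For a level-$i$ chain $\zeta$, let $j(\zeta)$ be the first $j\le\min\{i,J\}$ with $\operatorname{dist}(z_j,\Sigma)>2r_j$. If there is none, set $j(\zeta)=\min\{i,J\}$. The *anchor* of $\zeta$ is $x_\zeta=\pi(z_{j(\zeta)})$.

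For the true loss $f$ and the forecast error $e=f-h$, define

$$\Lambda_\zeta=e(x_\zeta)+\langle\nabla e(x_\zeta),z_i-x_\zeta\rangle,\qquad d(\zeta)=\Lambda_{\zeta^{i-1}}-\Lambda_\zeta .$$

For the empty chain, both the anchor and $z_{-1}$ are $a$, so $\Lambda_{\zeta^{-1}}=e(a)$.

**Segments.** Call $z\in\mathcal Z_j$ *near* if $\operatorname{dist}(z,\Sigma)\le10r_j$. For $j\le J$, the family $\mathcal S_j$ contains the following segments for each near $z\in\mathcal Z_j$:

- the one-point segment $\{\pi(z)\}$;
- $[\pi(z'),\pi(z)]$ for each near $z'\in\mathcal Z_{j-1}$ with $\|z-z'\|\le6r_j$, or $[a,\pi(z)]$ if $j=0$.

Let $\mu$ be the law of a uniform segment from a uniformly chosen family. Appendix C gives vectors $v_\zeta(s)$, independent of $f$, such that

$$d(\zeta)=\sum_s\big\langle\mathbb E_{x\sim\mathrm{Unif}(s)}\nabla e(x),\,v_\zeta(s)\big\rangle.\tag{1}$$

**Decision.** With probability $1-\beta$, play $x_t=a$ and set $\hat d\equiv0$. Otherwise draw $s\sim\mu$, play $x_t\sim\mathrm{Unif}(s)$, and set

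$$\hat d(\zeta)=\frac{\langle\nabla f(x_t)-\nabla h(x_t),\,v_\zeta(s)\rangle}{\beta\mu(s)}.$$

**Lemma 2.** *Let $\sigma_i=C(J+1)\,r_i^2\,r_{\min\{i,J\}}^{1-p}/\beta$. For all $f,h\in\mathcal F$:*

1. *$\mathbb E\,h(x_t)\le h(a)$.*
2. *$\mathbb E\,\hat d(\zeta)=d(\zeta)$, which for fixed $h$ is a continuous linear functional of $f-h$.*
3. *If $\zeta$ tracks $y\in K_{t-1}$, then $f(a)-f(y)\le C\epsilon+\sum_{i=0}^Id(\zeta^i)$.*
4. *At level $i$, $|\hat d(\zeta)|\le\sigma_i/\epsilon$ and $\mathbb E\,\hat d(\zeta)^2\le\sigma_i$.*

### 4.3 Algorithm Intuition

Tangent planes at the anchors certify that no feasible point is much better than $a$ under the forecast. Points far from $\Sigma$ need only coarse certificates, so scale $r$ requires only $O(r^{1-p})$ segments.

The estimator at scale $r$ therefore has variance of order $r^{3-p}/\beta$. A moving benchmark changes its scale-$r$ description about $P/r$ times, which gives a cost of order $Pr^{2-p}/\beta$. These two powers explain the critical dimensions $3$ and $2$.

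The forecast need not be accurate. It is enough that its errors do not accumulate along any sequence in $\mathcal E_i$.

### 4.4 The LSP Algorithm

Set $\eta_i=\epsilon/\sigma_i$ and define a distribution on level-$i$ chains by

$$q_{t,i}(\zeta)\propto\sum_{\omega\in\mathcal E_i:\ \omega_t=\zeta}\exp\Big(\eta_i\sum_{\tau<t}\hat d_\tau(\omega_\tau)\Big).\tag{2}$$

With $a$, $x_t$ and $d$ constructed from $h$ as above, let

$$\Psi_t(h,f)=\mathbb E f(x_t)-f(a)+\sum_{i=0}^I\sum_\zeta q_{t,i}(\zeta)\,d(\zeta).$$

**Lemma 3.** *There is a finitely supported distribution $\nu_t$ on $\mathcal F$ with $\mathbb E_{h\sim\nu_t}\Psi_t(h,f)\le\epsilon$ for all $f\in\mathcal F$.*

**Algorithm 1 (LSP).** At each time $t$:

1. Compute the distributions (2) and draw $h_t\sim\nu_t$.
2. Choose $x_t$ by the rule of Section 4.2 with forecast $h_t$.
3. Observe $\nabla f_t(x_t)$ and $g_t$, and record $\hat d_t$.

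## 5 Performance Bounds of LSP

### 5.1 Preliminary Analysis

The next lemma uses the probing rule only through Lemmas 2 and 3. It therefore also applies to the variants considered later.

**Lemma 4.** *LSP satisfies*
$$\mathrm{REG}_P\le P+\tilde O\Big(\epsilon T+\frac1\epsilon\max_{i\le I}\sigma_i\big(1+P/r_i\big)\Big).$$

### 5.2 Bounding Dynamic Regret

**Theorem 1.** *Under Assumptions 1–4, LSP with $\beta=B/T$ and $\epsilon=\max\{B^{-\alpha},(P/B)^\gamma\}$ has $\mathrm{REG}_P=\tilde O(\mathcal R)$.*

### 5.3 Bounding Hard Constraint Violation

**Theorem 2.** *With $\beta=B/T$, LSP has $\mathrm{VIO}\le N+\sqrt N\,V+NB$.*

### 5.4 Nonsmooth Case

**Theorem 3.** *Under Assumptions 1–3 alone, a variant of LSP has the violation bound of Theorem 2. Its regret is $\tilde O(\mathcal R)$ for $p\le2$, and*
$$\tilde O\big(TB^{-\alpha}+T(P/B)^{2/(p+3)}\big)\qquad\text{for }p\ge3.$$

### 5.5 Lower Bounds

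**Theorem 4.** *Let $\mathcal X$ be the ball of radius $1/2$ and $N=1$. Consider instances satisfying Assumptions 1–4.*

*(a) If an algorithm has $\mathrm{VIO}\le B$ on all instances with a fixed constraint, then on one of them*
$$\mathrm{REG}_P\ge c\,\mathcal R-B.$$

*(b) If in addition $B\le T/128$, then on one of them $\mathrm{REG}_P\ge cT\sqrt{(1+P)/B}$.*

*(c) Every algorithm has $\mathrm{VIO}\ge\frac12\min\{V,T\}$ on some instance with variation at most $V$ and a common feasible point.*

### 5.6 Regret and Constraint Violation Bounds

Let $V=T^{V_g}$. Dynamic regret now refers to $P=T^{V_x}$, and static regret to $P=0$. Assumptions 1–4 are in force.

**Corollary 1 (Keeping Pace).** *Let $V_g<1$ and require $\mathrm{VIO}=O(T^{V_g})$.*

- *Sublinear dynamic regret can be guaranteed if and only if $V_x<V_g$. LSP then attains $\tilde O(T^{1-\gamma(V_g-V_x)})$. This exponent is optimal if it exceeds $V_g$, or if $p\le2$.*
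- *LSP attains $\tilde O(T^{1-\alpha V_g})$ static regret. This exponent is optimal if it exceeds $V_g$, or if $p\le3$.*

**Corollary 2 (Balanced Rate).** *The minimax value of $\max\{\mathrm{REG}_P,\mathrm{VIO}\}$ is*
$$\tilde\Theta\big(T^{V_g}+T^{\frac1{1+\alpha}}\big)\ \text{ (static)},\qquad 
\tilde\Theta\big(T^{V_g}+T^{\frac{1+\gamma V_x}{1+\gamma}}\big)\ \text{ (dynamic)}.$$

**Remark.** For $p\ge3$, Corollary 2 is unchanged if the learner also observes $f_t(x_t)$. If it observes all of $f_t$, the trade-off disappears: $\tilde O(\sqrt{T(1+P)})$ regret and $O(1+V)$ violation are attainable together. Appendix J proves both statements.

## 6 Conclusions

Without convex constraints, $T^{V_g}$ is the exact cost of following the constraints, and further violation pays for learning the loss. We determined this second cost for smooth losses whenever violation is of lower order than regret, and at the point where the two balance.

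The results are information-theoretic. The constants are exponential in $p$, the algorithm is tuned to $P$, and we claim no efficient implementation. The regret lower bounds use an adaptive system and the best feasible path, rather than the per-slot minimizers. For $p\ge3$, two cases remain open: the path-length exponent for nonsmooth losses, which lies between $2/(p+3)$ and $2/(p+2)$, and the full trade-off when violation exceeds regret.

# Appendix

## A Auxiliary Lemma

**Lemma 5.** *Let $D\subset\mathbb R^p$ be compact and convex with diameter at most $3$, and let $0<r\le1$. An $r$-separated set of points within $10r$ of $\partial D$ has at most $Cr^{1-p}$ elements.*

*Proof:* The open balls of radius $r/2$ around these points are disjoint and lie within $11r$ of $\partial D$. The part of this neighborhood outside $D$ has volume $O(r)$ by Steiner's formula. The part inside has volume at most $11r$ times the surface area of $D$. Both bounds are uniform in $D$, because intrinsic volumes are monotone under inclusion. Comparing volumes proves the claim. ∎

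## B Proof of Lemma 1

*Proof:* By separation, $|\mathcal Z_0|\le C$ and each chain has at most $C$ extensions. Hence there are at most $C^{i+1}$ level-$i$ chains, and
$$|\mathcal E_i|\le(TC^{i+1})^{1+2P/r_i}.$$
Since $i\le1+\log_2T$, the first claim follows.

For each $j$, start with a nearest point of $\mathcal Z_j$ to $y_1$. Keep it until $y_t$ is more than $2r_j$ away, and then reset it to a nearest point, which is within $r_j$. The path travels at least $r_j$ between resets. Consecutive levels are within $2r_j+2r_{j-1}=6r_j$ of each other, so these points form chains. The level-$i$ prefix changes at most $\sum_{j\le i}P/r_j\le2P/r_i$ times. ∎

## C Proof of Lemma 2

*Proof:* **Property 1.** Every segment has its endpoints in $\Sigma$, so $h\le\lambda$ on it by convexity.

**Property 2.** Let $\zeta$ have level $i$. For $1\le j\le j(\zeta)$,
$$\operatorname{dist}(z_j,\Sigma)\le2r_{j-1}+6r_j=10r_j.$$
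Thus $z_0,\dots,z_{j(\zeta)}$ are all near. Write $x$ and $x^-$ for the anchors of $\zeta$ and $\zeta^{i-1}$.

If $j(\zeta)<i$, then $x=x^-$ and $d(\zeta)=\langle\nabla e(x),z_{i-1}-z_i\rangle$.

If $j(\zeta)=i$, integration along $[x^-,x]$ gives

$$d(\zeta)=\big\langle\mathbb E_{w\sim\mathrm{Unif}[x^-,x]}\nabla e(w),\,x^--x\big\rangle+\langle\nabla e(x^-),z_{i-1}-x^-\rangle-\langle\nabla e(x),z_i-x\rangle .$$

The three displacement vectors have norms at most $20r_i$, $4r_i$ and $10r_i$. The second vanishes when $i=0$.

In both cases (1) holds with $\sum_s\|v_\zeta(s)\|\le34r_i$, using only segments from families $\mathcal S_j$ with $j\le\min\{i,J\}$. The definition of $\hat d$ then gives $\mathbb E\hat d=d$. Continuity is with respect to the $C^1$ norm.

**Property 3.** Let $\zeta$ track $y\in K_{t-1}$, so that $h(y)\ge\lambda$. Put $j=j(\zeta)$ and $x=x_\zeta$. We claim that

$$\langle\nabla h(x),y-x\rangle\ge-8\epsilon.\tag{3}$$

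There are three cases.

- If $\lambda=\min_{\mathcal X}h$, then $x=a$ minimizes $h$ on $\mathcal X$, and the left side is nonnegative.
- Otherwise, suppose $\rho=\operatorname{dist}(z_j,\Sigma)>2r_j$. The convex set $\{w\in\mathcal X:\|w-z_j\|<\rho\}$ contains $y$ and misses $\Sigma$. By continuity, $h>\lambda$ throughout it. It contains the segment $(x,y]$, and $h(x)=\lambda$, so the left side is again nonnegative.
- In the remaining case, $j=J$ and $\|y-x\|\le4r_J\le4\sqrt\epsilon$. Smoothness gives $\langle\nabla h(x),y-x\rangle\ge h(y)-\lambda-8\epsilon\ge-8\epsilon$.

Now use convexity of $f$, inequality (3), $\|\nabla e\|\le2$ and $\|y-z_I\|\le2\epsilon$:
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle\ge\lambda+\Lambda_\zeta-12\epsilon .$$
Since $f(a)=\lambda+e(a)$ and $\sum_id(\zeta^i)=e(a)-\Lambda_\zeta$, Property 3 follows.

**Property 4.** If $\lambda>\min_{\mathcal X}h$, then $\Sigma$ lies in the boundary of $D=\{x\in\mathcal X:h(x)\le\lambda\}$, because a nonconstant convex function has no interior maximum. Otherwise $\Sigma$ is a point.

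By Lemma 5, $\mathcal Z_j$ has at most $Cr_j^{1-p}$ near points. Each contributes $O(1)$ segments, so $\mu(s)\ge c\,r_j^{p-1}/(J+1)$ for $s\in\mathcal S_j$. Therefore
$$|\hat d(\zeta)|\le\frac{C(J+1)\,r_i\,r_{\min\{i,J\}}^{1-p}}\beta,\qquad\mathbb E|\hat d(\zeta)|\le68r_i.$$
The product of these bounds controls the second moment. The bound $|\hat d|\le\sigma_i/\epsilon$ follows from $r_i\ge\epsilon/2$. ∎

## D Proof of Lemma 3

*Proof:* The set $\mathcal F$ is convex, and it is compact in $C^1$ by the Arzelà–Ascoli theorem. Each $\Psi_t(h,\cdot)$ is affine and continuous. Properties 1 and 2 give $\Psi_t(h,h)\le0$.

The open sets $\{f:\Psi_t(h,f)<\epsilon\}$ therefore cover $\mathcal F$. Take a finite subcover indexed by $h_1,\dots,h_m$. The minimax theorem, applied to distributions $\nu$ on these forecasts, gives
$$\min_\nu\max_{f\in\mathcal F}\mathbb E_{h\sim\nu}\Psi_t(h,f)=\max_{f\in\mathcal F}\min_k\Psi_t(h_k,f)\le\epsilon.\qquad∎$$

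## E Proof of Lemma 4

*Proof:* Given $u\in\mathcal U_P$, set $y_1=u_1$ and $y_t=u_{t-1}$ for $t\ge2$. Then $y_t\in K_{t-1}$, the path $(y_t)$ has length at most $P$, and $\sum_t[f_t(y_t)-f_t(u_t)]\le P$.

Let $a_t$ and $d_t$ be the objects determined by $h_t$ and $f_t$. Lemma 1 and Property 3 give

$$\mathrm{REG}_P\le P+C\epsilon T+\mathbb E\sum_t[f_t(x_t)-f_t(a_t)]+\sum_i\mathbb E\max_{\omega\in\mathcal E_i}\sum_td_t(\omega_t).\tag{4}$$

Fix $i$. By Property 4, $|\eta_i\hat d_t|\le1$, so we may use $e^w\le1+w+w^2$ for $|w|\le1$. At time $t$, the potential
$$\frac1{\eta_i}\log\sum_{\omega\in\mathcal E_i}\exp\Big(\eta_i\sum_{\tau\le t}\hat d_\tau(\omega_\tau)\Big)$$
increases by at most $\sum_\zeta q_{t,i}(\zeta)[\hat d_t(\zeta)+\eta_i\hat d_t(\zeta)^2]$. Since $\eta_i\sigma_i=\epsilon$,

$$\mathbb E\max_\omega\sum_t\hat d_t(\omega_t)\le\frac{\log|\mathcal E_i|}{\eta_i}+\epsilon T+\mathbb E\sum_{t,\zeta}q_{t,i}(\zeta)d_t(\zeta).\tag{5}$$

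Conditionally on the past, $f_t$ and $h_t$, the same elementary inequality gives, for each level-$i$ chain,
$$\mathbb E\,e^{\eta_i(d_t-\hat d_t)}\le e^{\eta_id_t}(1-\eta_id_t+\eta_i^2\sigma_i)\le e^{\eta_i\epsilon}.$$
Iterating over $t$, summing over $\omega$, and applying Jensen's inequality yields

$$\mathbb E\max_\omega\sum_t(d_t-\hat d_t)(\omega_t)\le\frac{\log|\mathcal E_i|}{\eta_i}+\epsilon T.\tag{6}$$

Insert (5) and (6) into (4). The remaining expectations add up to $\sum_t\mathbb E\Psi_t(h_t,f_t)$. This is at most $\epsilon T$ by Lemma 3, because $h_t$ is independent of $f_t$ given the past. The bound on $\log|\mathcal E_i|$ in Lemma 1 finishes the proof. ∎

## F Proofs of Theorems 1 and 2

*Proof of Theorem 1:* The quantities $\sigma_i$ and $\sigma_i/r_i$ are each largest at $i=0$ or $i=J$, and $r_J\asymp\sqrt\epsilon$. Also,
$$1/\alpha=2+[p-3]_+/2,\qquad 1/\gamma=2+[p-2]_+/2.$$
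Hence

$$\max_i\sigma_i(1+P/r_i)=\tilde O\Big(\frac{T\epsilon^2}B\big(\epsilon^{-1/\alpha}+P\epsilon^{-1/\gamma}\big)\Big)=\tilde O(T\epsilon^2).$$

Since $P\le TP/B\le\epsilon T$, Lemma 4 gives regret $\tilde O(\epsilon T)=\tilde O(\mathcal R)$. ∎

*Proof of Theorem 2:* The first round and each probe cost at most $N$, and the expected number of probes is $B$. In every other round $g_{t-1}(x_t)\preceq0$, so
$$\sum_n[g_t^n(x_t)]_+\le\sqrt N\,\|g_t(x_t)-g_{t-1}(x_t)\|.$$
Summing over $t$ proves the bound. ∎

## G Proof of Theorem 3

*Proof:* Let $U$ have a smooth density supported in the interior of $\mathcal X$, and set
$$\tilde f_t(x)=\mathbb Ef_t((1-\epsilon)x+\epsilon U).$$
This function is convex, $1$-Lipschitz and within $\epsilon$ of $f_t$. Its gradient has a Lipschitz constant depending only on $\epsilon$ and the law of $U$. Define $\mathcal F$ with that constant, which will be used only for compactness.

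Run LSP on $\tilde f_t$. To probe $x$, play $(1-\epsilon)x+\epsilon U$ with a fresh $U$, and multiply the observed subgradient by $1-\epsilon$. The result is an unbiased estimate of $\nabla\tilde f_t(x)$ with norm at most $1$. This changes the regret by $O(\epsilon T)$ and preserves Theorem 2. Only the third case in the proof of (3) needs a new argument.

**Case $p\le2$.** Take $J=I$. In the third case $\|y-x\|\le4\epsilon$, so (3) follows from $\|\nabla h\|\le1$. Moreover,
$$\sigma_i(1+P/r_i)=\tilde O\big((r_i^{3-p}+Pr_i^{2-p})/\beta\big)=\tilde O((1+P)/\beta).$$
The tuning of Theorem 1 therefore applies.

**Case $p\ge3$.** Keep the original $J$. We may assume $\lambda>\min_{\mathcal X}h$. For $x\in\Sigma$, the vector $n(x)=\nabla h(x)/\|\nabla h(x)\|$ is an outer unit normal of $D=\{h\le\lambda\}$. The points $x+n(x)$ lie on the boundary of the unit neighborhood of $D$, and $\langle n(x)-n(x'),x-x'\rangle\ge0$.

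Take a maximal $\sqrt\epsilon$-separated family of the points $x+n(x)$. By Lemma 5, this gives $O(\epsilon^{(1-p)/2})$ representatives in $\Sigma$. Each $x\in\Sigma$ has a representative $x'$ with
$$\|x-x'\|\le\sqrt\epsilon,\qquad\|n(x)-n(x')\|\le\sqrt\epsilon.$$

Consider a level-$I$ chain with $\operatorname{dist}(z_j,\Sigma)\le2r_j$ for all $j\le J$. Replace its anchor by the representative $x'$ of $x=\pi(z_I)$. Since $\|z_I-z_J\|\le6r_J$, the points $z_I,z_J,\pi(z_J),x,x'$ are all within $O(\sqrt\epsilon)$ of each other.

Suppose the chain tracks $y\in K_{t-1}$. Either $\|y-x\|\le4\epsilon$, or the second case in the proof of (3) applies at level $I$. In both cases $\langle n(x),y-x\rangle\ge-4\epsilon$. Thus

$$\langle n(x'),y-x'\rangle=\langle n(x),y-x\rangle+\langle n(x),x-x'\rangle+\langle n(x')-n(x),y-x'\rangle\ge-C\epsilon,$$

because the middle term is nonnegative. Since $\|\nabla h(x')\|\le1$, Property 3 is restored.

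The new anchor adds three vectors of length $O(\sqrt\epsilon)$ to (1), on the segments $\{\pi(z_J)\}$, $\{x'\}$ and $[\pi(z_J),x']$. Each $x'$ is paired with $O(1)$ points $z_J$, so there are $O(\epsilon^{(1-p)/2})$ such segments. Add them to $\mu$ as one more family.

Property 4 now holds with $\sigma_I=\tilde O(\epsilon^{(3-p)/2}/\beta)$, and the other $\sigma_i$ keep their order. Lemma 4 with $\epsilon=\max\{B^{-\alpha},(P/B)^{2/(p+3)}\}$ gives the claim. ∎

## H Proof of Theorem 4

*Proof of (a) and (b):* The system hides a sign in each of many pairs of feasible points. It redraws a sign as soon as the learner knows much about it.

**The constraint.** Fix $0<r\le1/2$ and $0<\kappa\le1/4$, with $r=1/2$ if $p=1$. Choose $m\ge cr^{1-p}$ pairs $v_k^+,v_k^-$ on the sphere $\partial\mathcal X$ such that $\|v_k^+-v_k^-\|=2r$ and all $2m$ points are $2r$-separated. To construct them, take a maximal $6r$-separated subset of the sphere and give each point a partner at distance $2r$. Let $K$ be the resulting set, and let $g_t(x)=\mathbf 1\{x\notin K\}$.

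**The losses.** Let $\psi(w)=[1-\|w\|^2]_+^2$. Then $\|\nabla\psi\|\le2$, $\nabla\psi(0)=0$, and $\nabla\psi$ is $8$-Lipschitz. For signs $\theta_{t,k}\in\{\pm1\}$, set

$$f_t(x)=\kappa\|x\|^2-\Delta\sum_k\theta_{t,k}\Big[\psi\Big(\frac{x-v_k^+}r\Big)-\psi\Big(\frac{x-v_k^-}r\Big)\Big]+\langle\xi_t,x\rangle,\qquad\Delta=\frac{\kappa r^2}4.$$

The $\xi_t$ are independent, with a fixed symmetric density $\phi$ supported in the ball of radius $1/2$ and with $\sqrt\phi$ smooth.

The bumps are nonzero on disjoint open balls, so the Hessian of $f_t$ has eigenvalues in $[0,4\kappa]$ almost everywhere. Also $\|\nabla f_t\|\le\kappa(1+r/2)+1/2\le1$. Assumptions 1–4 therefore hold. A gradient observed in $K$ depends on no sign, and any other gradient depends on at most one.

**The signs.** The signs start independent and uniform. After each round, the system computes the posterior mean $b_k$ of each sign given the learner's observations. If $|b_k|>1/2$, it redraws that sign uniformly, which resets $b_k$ to zero. Redraw times are determined by the observations. Hence the signs remain conditionally independent, and $|b_k|\le1/2$ at every decision.

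**Counting redraws.** Suppose an observation depends on sign $k$. Its two possible densities $\phi_\pm$ are translates of $\phi$ whose shifts differ by at most $\kappa r$. Let $w_\pm=(1\pm b_k)/2\ge1/4$. By Bayes' rule, the updated mean $b_k'$ satisfies

$$\mathbb E(b_k'-b_k)^2=4w_+^2w_-^2\int\frac{(\phi_+-\phi_-)^2}{w_+\phi_++w_-\phi_-}\le2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le2\kappa^2r^2\int\|\nabla\sqrt\phi\|^2.\tag{7}$$

Since $\mathbb Eb_k'=b_k$, an infeasible play raises $\sum_kb_k^2$ by at most $C\kappa^2r^2$ in expectation. A feasible play leaves it unchanged, and a redraw lowers it by at least $1/4$. The expected number of infeasible plays is at most $B$. The expected number of redraws is therefore at most $C\kappa^2r^2B$.

**The benchmark.** Choose $k$ uniformly and independently of the game. Let $u_t=v_k^{\theta_{t,k}}$ as long as pair $k$ has had at most $S=\lfloor P/(2r)\rfloor$ redraws, and freeze $u_t$ afterwards. Then $u\in\mathcal U_P$.

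We have $S+1\ge\max\{1,P/(2r)\}$ and $m\ge cr^{1-p}$. By Markov's inequality, freezing has probability at most $1/8$ provided that

$$\kappa^2r^{p+1}B\le c_0\max\{1,P/r\}\tag{8}$$

for a sufficiently small constant $c_0$.

**The regret.** The noise $\xi_t$ has mean zero and is independent of $x_t$ and $u_t$. Under (8), the benchmark's expected total loss is at most
$$T\big(\kappa/4-\Delta+2\Delta/8\big)=T\big(\kappa/4-3\Delta/4\big).$$
A feasible play has conditional expected loss at least $\kappa/4-\Delta/2$. An infeasible play has conditional expected loss at least $-\Delta\ge\kappa/4-\Delta/2-\kappa$. Consequently,

$$\mathrm{REG}_P\ge\frac{\Delta T}4-\kappa B=\kappa\Big(\frac{r^2T}{16}-B\Big).\tag{9}$$

For a small constant $c$, each of the following choices satisfies (8):

- $r=1/2$ and $\kappa=c\sqrt{(1+P)/B}$;
- $r=\frac12B^{-1/(p+1)}$ and $\kappa=c$, for $p\ge2$;
- $r=\frac12(P/B)^{1/(p+2)}$ and $\kappa=c$, for $p\ge2$ and $P>0$.

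The best of these choices proves (a). The first proves (b).

*Proof of (c):* Let $M=\min\{\lfloor V\rfloor+1,T\}$ and $f_t=0$. Start with $2^M$ points. In each of the first $M$ rounds, let $K_t$ be a uniformly random half of the remaining points, and keep the set fixed afterwards. With $g_t=\mathbf 1\{x\notin K_t\}$, the variation is $M-1\le V$, and one point is always feasible. Each of the first $M$ decisions is infeasible with probability at least $1/2$. ∎

## I Proofs of Corollaries 1 and 2

*Proof of Corollary 1:* The upper bounds are Theorems 1 and 2 with $B=T^{V_g}$.

For the lower bounds, apply Theorem 4 with $B$ a sufficiently large constant multiple of $T^{V_g}$. If $V_x\ge V_g$, part (b) with path length $T^{V_g}$ gives linear regret. Part (a) gives optimality when the regret exponent exceeds $V_g$. Part (b) gives it when $\gamma=1/2$ in the dynamic case, or $\alpha=1/2$ in the static case. ∎

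*Proof of Corollary 2:* Let $B^*=T^{1/(1+\alpha)}$ in the static case and $B^*=T^{(1+\gamma V_x)/(1+\gamma)}$ in the dynamic case. At $B=B^*$ we have $\mathcal R\asymp B^*$, so Theorems 1 and 2 give the upper bounds.

Suppose an algorithm always has violation at most $B=c'B^*$. Theorem 4(a), with path length $\min\{P,B\}$, gives regret at least $(c-c')B^*$. Take $c'=c/2$. Theorem 4(c) supplies the term $T^{V_g}$. ∎

## J Other Feedback Models

**Values and gradients.** In Appendix H, add to $f_t$ an independent constant $\xi_t^0$ whose density has a smooth, compactly supported square root. The observation is equivalent to
$$\big(f_t(x_t)-\langle\nabla f_t(x_t),x_t\rangle,\ \nabla f_t(x_t)\big),$$
which is a translate of $(\xi_t^0,\xi_t)$. It depends on at most one sign. Changing that sign moves it by $O(\kappa r)$ in general, and by $O(\kappa r^2)$ when $x_t\in K$.

The calculation (7) shows that (9) still holds once $B$ is replaced by $B+r^2T$ in (8). Take $\kappa=c$ and $B=r^2T/32$, with $r=\frac12T^{-1/(p+3)}$ or $r=\frac12(P/T)^{1/(p+4)}$. Then regret or violation is at least $cr^2T$. For $p\ge3$, these are the rates of Corollary 2.

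**Entire losses.** Always play $a$, and use $\hat d(\zeta)=d(\zeta)=e(z_{i-1})-e(z_i)$. If $\zeta$ tracks $y\in K_{t-1}$, then
$$f(a)-f(y)\le e(a)-e(y)\le\sum_id(\zeta^i)+4\epsilon.$$
All four properties in Lemma 2 hold with $\sigma_i=144r_i^2$. Lemma 4 with $\epsilon=\min\{1,\sqrt{(1+P)/T}\}$ gives regret $\tilde O(\sqrt{T(1+P)})$. There are no probes, so the violation is at most $N+\sqrt N\,V$. ∎
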